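\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Iin}{I^{\mathrm{in}}}
\newcommand{\Iun}{I^{\mathrm{un}}}
\newcommand{\Ith}{I^{\mathrm{th}}}

\allowdisplaybreaks

\begin{document}
\title{Knowing the Eavesdropper's Error Covariance Reduces the Leakage of Scheduled State Estimates by at Most the Hill--Kertz Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far transmission scheduling can reduce the information revealed to an eavesdropper in remote state estimation. The setting is that of Leong, Quevedo, Dolz and Dey: uncoded local state estimates reach a remote estimator and an eavesdropper over independent i.i.d.\ packet dropping links, and transmission decisions do not depend on the measurements. For a given budget on the long run average estimation error, we prove a lower bound on the leakage rate of every policy, even one that always knows the eavesdropper's error covariance. No such policy improves on a random choice between two fixed thresholds, which ignores the eavesdropper, by more than a factor $\kappa\approx1.3415$. This is the Hill--Kertz constant of optimal stopping theory. The bound holds in every dimension, and it remains true after the unavoidable leakage due to unstable eigenvalues is subtracted. For every packet reception probability we then construct systems and eavesdropping probabilities for which the factor $\kappa$ is approached, even in comparison with the best policy that does not know the eavesdropper's covariance. Finally, for unstable systems with no eigenvalue on the unit circle, we show that the least possible excess leakage decays as the reciprocal of the logarithm of the error budget, and we find the exact coefficient.
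\end{abstract}

\section{Introduction}
A sensor that reports over a wireless link can be overheard. When encryption is too costly, one remaining defence is to choose carefully when to transmit. For unstable systems, random withholding of measurements can make the expected error of an eavesdropper diverge if its channel is the worse one \cite{TGP}. Leong, Quevedo, Dolz and Dey \cite{LQDD,LQDD_TAC} showed that with feedback a threshold policy does this for any eavesdropping probability below one. Threshold policies for stable systems were analyzed in \cite{LuLeongQuevedo}, and related questions have been posed in terms of age of information \cite{ChenAoI}. Stronger guarantees are possible if the sensor may encode its packets \cite{TGP_code}, but here we consider scheduling alone.

Besides the eavesdropper's error covariance, \cite{LQDD} proposed a second measure of security, namely the rate at which information is revealed to the eavesdropper. We call this rate the \emph{leakage}. By \cite[Theorem V.5]{LQDD}, an unstable system cannot be tracked with bounded error unless the leakage exceeds a positive constant. Further upper and lower bounds appear in \cite{LQDD_LCSS}, where the infinite horizon lower bound is stated for stationary deterministic policies. The natural baseline is the sum $H$ of the logarithms of the magnitudes of the unstable eigenvalues. It is familiar from data rate theorems \cite{TatikondaMitter,NairEvans} and from their directed information versions, see e.g.\ \cite{LiLiu}, and we claim no novelty for it. These lower bounds use only the fact that the error is bounded. They do not depend on how small it is, and they give nothing for stable systems.

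The actual tradeoff between error and leakage was computed numerically in \cite{LQDD} for two situations. In the first, which serves as a benchmark, the scheduler knows the eavesdropper's error covariance. In the second it has only a belief about this covariance, and the number of beliefs grows exponentially with the horizon. Two questions then arise. How much can the benchmark gain over what is achievable in practice? And how much can either optimal policy gain over a simple threshold on the remote estimator's own covariance? To our knowledge neither has been answered.

We show that both questions have the same answer in the worst case. It is the number $\kappa\approx1.3415$ that solves
\begin{equation}
\label{kappa_defn}
\int_0^1\frac{dv}{\kappa-1+v-v\ln v}=1,\qquad \kappa>1 .
\end{equation}
This constant comes from the work of Hill and Kertz \cite{HillKertz,Kertz}. Its reciprocal $0.745\ldots$ is the sharp ratio in the prophet inequality for i.i.d.\ random variables \cite{Correa}. We do not use that inequality. We do borrow the differential equation associated with (\ref{kappa_defn}), see \cite{Correa,LiuProphet}, whose solution will be used as a potential function for the time since the last interception.

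\emph{Summary of contributions}: For the model of \cite{LQDD}, with local estimates transmitted and infinite horizon averages, we prove the following.
\begin{itemize}
\item For any error budget above the minimum, the leakage in excess of $H$ is at least $1/\kappa$ times the least excess achievable by mixing two threshold policies (Theorem \ref{main_thm}). The bound covers randomized and history dependent policies that know the eavesdropper's error covariance, and both stable and unstable systems. Explicit formulas for threshold policies therefore determine the whole optimal tradeoff to within a factor $\kappa$.
\item For each packet reception probability, no smaller constant holds uniformly over systems, budgets and eavesdropping probabilities (Theorem \ref{tight_thm}). This is so even if threshold policies are replaced by arbitrary policies that do not observe the eavesdropper, and even among unstable systems.
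\item For unstable systems with no eigenvalue on the unit circle, the least excess leakage at a large error budget $B$ is asymptotic to an explicit constant divided by $\ln B$ (Theorem \ref{large_thm}). The constant is the same whether or not the eavesdropper's covariance is known.
\end{itemize}

Section \ref{model_sec} gives the model and some preliminaries. The lower bound is proved in Section \ref{known_sec}, and the matching examples are constructed in Section \ref{unknown_sec}. Large error budgets are treated in Section \ref{large_sec}, and Section \ref{conclusion_sec} concludes. Proofs of technical lemmas are in the Appendix.

\section{System Model}
\label{model_sec}
\subsection{Estimation Error and Leakage}
The process and its measurements are
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
where the noises are independent, white and zero mean Gaussian with covariances $Q>0$ and $R>0$, and $(A,C)$ is detectable. The sensor runs a Kalman filter in steady state, with filtered error covariance $\bar P>0$. Let $f(X)\triangleq AXA^T+Q$. Since $f(\bar P)$ is the steady state prediction covariance and $f$ is monotone, we have $\bar P\le f(\bar P)\le f^2(\bar P)\le\cdots$.

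In slot $k\ge1$ the sensor either transmits its local estimate ($\nu_k=1$) or is idle ($\nu_k=0$). A transmission is \emph{received} by the remote estimator if $\gamma_k=1$, and is \emph{intercepted} by the eavesdropper if $\gamma_{e,k}=1$. The sequences $\{\gamma_k\}$ and $\{\gamma_{e,k}\}$ are i.i.d.\ Bernoulli with means $\lambda,\lambda_e\in(0,1)$, independent of each other and of the process. We write
\begin{equation*}
p\triangleq\lambda_e,\qquad q\triangleq1-\lambda_e,\qquad r\triangleq p+\lambda q ,
\end{equation*}
so that $r$ is the probability that a transmission reaches at least one of the two parties. With $\rho$ the spectral radius of $A$, we assume throughout that
\begin{equation}
\label{stability}
(1-\lambda)\rho^2<1 ,
\end{equation}
which is the usual condition for a bounded expected error to be achievable \cite{LQDD}.

\begin{definition}
A policy is \emph{informed} if each $\nu_k$ is a function of $\{(\nu_j,\nu_j\gamma_j,\nu_j\gamma_{e,j}):j<k\}$ and of an independent random seed. It is \emph{uninformed} if, in addition, it makes no use of the variables $\nu_j\gamma_{e,j}$.
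\end{definition}

Informed policies include those of \cite{LQDD} that use the eavesdropper's error covariance, and uninformed policies include those that use a belief about it.

Let $a_k$ and $b_k$ be the times elapsed at the end of slot $k$ since the last reception and the last interception respectively, with $a_0=b_0=0$. As in \cite{LQDD}, the error covariances of the remote estimator and the eavesdropper are $P_{k|k}=f^{a_k}(\bar P)$ and $P_{e,k|k}=f^{b_k}(\bar P)$, and the information revealed in slot $k$ is
\begin{equation*}
I_{e,k}\triangleq\tfrac12\ln\det f(P_{e,k-1|k-1})-\tfrac12\ln\det P_{e,k|k}.
\end{equation*}
For given decisions and channel outcomes, this is the mutual information between $x_k$ and the eavesdropper's current observation, conditioned on its earlier ones. The error and the leakage of a policy $\pi$ are
\begin{equation*}
D(\pi)\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E[\tr P_{k|k}],\qquad
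I(\pi)\triangleq\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[I_{e,k}].
\end{equation*}
Every upper bound on leakage proved below also holds for the $\limsup$, so the theorems are valid with either definition.

Let $H\triangleq\sum_i\ln\max(1,|\sigma_i(A)|)$, where $\sigma_i(A)$ are the eigenvalues of $A$. For $n\ge0$ define
\begin{equation*}
c(n)\triangleq\tr f^n(\bar P),\qquad
\ell(n)\triangleq\frac12\ln\frac{\det f^n(\bar P)}{\det\bar P}-nH,\qquad
\delta(n)\triangleq\ell(n+1)-\ell(n).
\end{equation*}
An interception that comes $n$ slots after the previous one thus reveals $nH+\ell(n)$. The function $c$ is nondecreasing, and $\ln c(n)\sim2n\ln\rho$ if $\rho>1$. Since $c(n+j)\le\|A^j\|^2c(n)+c(j)$, condition (\ref{stability}) gives a constant $C_1$ with
\begin{equation}
\label{c_tail}
\sum_{j\ge0}(1-\lambda)^jc(n+j)\le C_1c(n)\quad\text{for all }n .
\end{equation}
The concavity in the next lemma is from \cite[Lemma V.2]{LQDD}.

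\begin{lemma}
\label{ell_lemma}
(i) The function $\ell$ is concave and nondecreasing, and $\delta(n)\to0$. Hence, with $\omega_\tau\triangleq\delta(\tau-1)-\delta(\tau)\ge0$,
\begin{equation}
\label{layers}
\delta(n)=\sum_{\tau\ge1}\omega_\tau\mathbf 1\{n<\tau\},\qquad \ell(n)=\sum_{\tau\ge1}\omega_\tau\min(n,\tau).
\end{equation}
(ii) The limit $\ell(\infty)$ is finite if and only if $A$ has no eigenvalue on the unit circle. If $\rho>1$ then $\ell(1)>0$.\\
(iii) Every informed policy with $D(\pi)<\infty$ satisfies
\begin{equation*}
I(\pi)-H=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[\delta(b_{k-1})].
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{ell_proof}.
\end{proof}

\subsection{Threshold Policies}
A \emph{cycle} consists of the slots after one reception (or after time $0$) up to and including the next reception. During a cycle of length $n$, the age $a_{k-1}$ takes the values $0,\dots,n-1$. Let $G$ and $M$ be geometric on $\{1,2,\dots\}$ with means $1/\lambda$ and $1/p$. Given $M$, let $Z$ be binomial with parameters $(M,\lambda)$. Summing geometric series gives
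\begin{equation}
\label{geom}
\E[q^G]=\frac{\lambda q}{r}=1-\frac pr,\qquad \Pb(Z\ge1)=1-\E[(1-\lambda)^M]=\frac\lambda r .
\end{equation}

The policy with threshold $t\in\{0,1,\dots\}$, used in \cite{LQDD,LuLeongQuevedo}, transmits in slot $k$ if and only if $a_{k-1}\ge t$. Its cycle lengths are i.i.d.\ copies of $t+G$. Since each reception is followed by $t$ idle slots, the times between interceptions are i.i.d.\ copies of $M+tZ$, with mean $(1+\lambda t)/p$. By the renewal reward theorem its error and leakage exist as limits, and equal
\begin{equation}
\label{threshold_perf}
D_t=\frac{U(t)}{t+1/\lambda},\qquad I_t=H+\frac{L(t)}{t+1/\lambda},
\end{equation}
where
\begin{equation*}
U(t)\triangleq\E\Big[\sum_{n=0}^{t+G-1}c(n)\Big],\qquad L(t)\triangleq\frac p\lambda\,\E[\ell(M+tZ)].
\end{equation*}
Transmitting in every slot minimizes $a_k$ on each sample path, so $D(\pi)\ge D_0$ for all $\pi$.

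For a budget $B\ge D_0$, let $\Iin(B)$ and $\Iun(B)$ be the infima of $I(\pi)$ subject to $D(\pi)\le B$, over informed and uninformed policies respectively. Also let
\begin{equation*}
\Ith(B)\triangleq\inf\Big\{\sum_t\mu_tI_t:\ \sum_t\mu_tD_t\le B\Big\},
\end{equation*}
where $\mu$ ranges over finitely supported probability distributions. Such a mixture is implemented by drawing the threshold once, at time $0$. On any finite support this is a linear program with two constraints, so mixtures of two thresholds suffice. We have
\begin{equation}
\label{ordering}
H\le\Iin(B)\le\Iun(B)\le\Ith(B).
\end{equation}

\section{Lower Bound with Eavesdropper Error Covariance Known}
\label{known_sec}
In this section we show that the quantities in (\ref{ordering}) are never far apart.

\begin{theorem}
\label{main_thm}
For every system and all $\lambda,\lambda_e\in(0,1)$ satisfying (\ref{stability}), and every $B>D_0$,
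\begin{equation*}
\Iin(B)-H\ \ge\ \frac1\kappa\big(\Ith(B)-H\big).
\end{equation*}
In particular, $\Ith(B)\le\kappa\,\Iin(B)$.
\end{theorem}

The idea is to match a cycle in which an informed policy has $W$ idle slots with a cycle of the policy with threshold $W$. On average this does not increase the error. By (\ref{layers}), it is then enough to compare, for each $\tau$, how often the eavesdropper's age is below $\tau$. We first set up the potential function used for this comparison.

\subsection{A Potential Function}
Let $\psi(v)\triangleq1-v+v\ln v$, which decreases strictly from $\psi(0)=1$ to $\psi(1)=0$. Let $V$ be the inverse of $v\mapsto\int_0^v dv'/(\kappa-\psi(v'))$. By (\ref{kappa_defn}),
\begin{equation}
\label{ode}
V'=\kappa-\psi(V)\ \text{ on }[0,1],\qquad V(0)=0,\qquad V(1)=1 .
\end{equation}
Up to a reversal of time, this is the equation studied in \cite{Correa}. Set $V(s)=1$ for $s>1$, and define
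\begin{equation*}
\chi(s)\triangleq\psi(V(s)),\qquad u(s)\triangleq-\ln V(s).
\end{equation*}
Then $\chi$ is nonnegative and nonincreasing, and
\begin{equation}
\label{potential}
V(s)+\int_0^s\chi=\kappa\min(s,1)\quad\text{for all }s\ge0 .
\end{equation}

\begin{lemma}
\label{convex_lemma}
The function $\chi$ is convex on $[0,1]$, and $-\chi'=uV'$ on $(0,1)$.
\end{lemma}
\begin{proof}
Since $\psi'(v)=\ln v$, we have $-\chi'=uV'=u\,[\kappa-1+(1+u)e^{-u}]$. As $u$ decreases with $s$, it suffices to show that the last expression increases with $u\ge0$. Its derivative is $\kappa-1-(u^2-u-1)e^{-u}$. The subtracted term is largest at $u=3$, where it equals $5e^{-3}<1/4$. On the other hand $\int_0^1\psi=1/4$, so Jensen's inequality in (\ref{kappa_defn}) gives $1\ge1/(\kappa-1/4)$, that is, $\kappa-1\ge1/4$.
\end{proof}

For $s,x,y\ge0$ define
\begin{equation*}
\Theta(s,x,y)\triangleq r\int_s^{s+x}\chi+\int_{s+x}^{s+x+y}\chi+pV(s+x+y),\qquad F(y)\triangleq y\big(1-q^{1/y}\big),
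\end{equation*}
with $F(0)=0$. The following inequality is the main step.

\begin{lemma}
\label{key_lemma}
If $s,x,y\ge0$ and $s+x+y\le1$, then
\begin{equation}
\label{key_ineq}
\Theta(s,x,y)\ \ge\ F(y)+\frac r\lambda\big[F(y+\lambda x)-F(y)\big].
\end{equation}
\end{lemma}
\begin{proof}
The left side minus the right side is continuous on the simplex, so it has a minimizer $(s,x,y)$. Put $z=y+\lambda x$. If $z=0$, the minimum is $pV(s)\ge0$. We show that $z>0$ is impossible. Note that $F'(z)=\psi(q^{1/z})$.

Suppose first that $V(s)<q^{1/z}$, so that $\chi(s)>F'(z)$. If $x>0$, the derivative of the difference in the feasible direction $(1,-1,0)$ is $r[F'(z)-\chi(s)]<0$. If $x=0$, its derivative in the feasible direction $(1,0,-1)$ is $F'(z)-\chi(s)<0$. Both contradict minimality.

Suppose next that $V(s)\ge q^{1/z}$. Then $0<s<1$ and $zu(s)\le-\ln q<p/q$. Using (\ref{ode}) and $r=p+\lambda q$, the left derivative of $\Theta$ in $s$ is
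\begin{equation*}
pV'(s)-q\lambda\big[\chi(s)-\chi(s+x)\big]-q\big[\chi(s+x)-\chi(s+x+y)\big].
\end{equation*}
By Lemma \ref{convex_lemma}, the two brackets are at most $xu(s)V'(s)$ and $yu(s)V'(s)$. The derivative is therefore at least $V'(s)[p-qzu(s)]>0$. The right side of (\ref{key_ineq}) does not depend on $s$, so a small decrease of $s$ again contradicts minimality.
\end{proof}

For integers $\tau\ge1$ and $t\ge0$, let
\begin{equation*}
L_\tau(t)\triangleq\frac p\lambda\,\E\Big[\min\Big(1,\frac{M+tZ}{\tau}\Big)\Big].
\end{equation*}
This is concave and nondecreasing in $t$, and $L=\sum_\tau\tau\omega_\tau L_\tau$ by (\ref{layers}).

\begin{lemma}
\label{slot_lemma}
For all $s\ge0$ and all integers $\tau\ge1$, $t\ge0$,
\begin{equation*}
\Theta(s,t/\tau,1/\tau)\ \ge\ \lambda L_\tau(0)+r\big[L_\tau(t)-L_\tau(0)\big].
\end{equation*}
\end{lemma}
\begin{proof}
The function $x\mapsto p\,\E[\min(x,M)]$ is the piecewise linear interpolation of the concave function $1-q^x$ at the nonnegative integers. Hence $p\,\E[\min(1,Mz)]\le F(z)$, with equality when $1/z$ is an integer. Together with Jensen's inequality conditional on $M$, this gives
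\begin{equation*}
\lambda L_\tau(0)=F(1/\tau),\qquad \lambda L_\tau(t)\le F\big((1+\lambda t)/\tau\big).
\end{equation*}
If $s+(t+1)/\tau\le1$, the claim now follows from Lemma \ref{key_lemma}.

Otherwise $\Theta(s,t/\tau,1/\tau)\ge p$. Since $\Pb(Z\ge1\mid M)$ increases with $M$ while $(1-M/\tau)^+$ decreases, Chebyshev's association inequality and (\ref{geom}) give
\begin{equation*}
L_\tau(t)-L_\tau(0)\le\frac p\lambda\,\E\big[\mathbf 1\{Z\ge1\}(1-M/\tau)^+\big]\le\frac pr\,\E\big[(1-M/\tau)^+\big]=\frac{p-\lambda L_\tau(0)}{r}.
\end{equation*}
The right side of the claim is thus at most $p$.
\end{proof}

\subsection{Comparison with Threshold Policies}
Given an informed policy and a horizon $K\ge1$, its \emph{completion at $K$} follows the policy up to slot $K$ and transmits in all later slots. Let $K'$ be the first slot $k\ge K$ in which the completion has a reception. The slots $1,\dots,K'$ form $N\le K$ complete cycles. Let $W_i\le K$ be the number of idle slots in the $i$th cycle.

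\begin{lemma}
\label{compare_lemma}
The completion at $K$ of any informed policy satisfies
\begin{align}
\E\sum_{i=1}^N(W_i+1/\lambda)&=\E[K'],\label{cmp_time}\\
\E\sum_{i=1}^NU(W_i)&\le\E\sum_{k=1}^{K'}c(a_{k-1}),\label{cmp_error}\\
\E\sum_{i=1}^NL(W_i)&\le\kappa\,\E\sum_{k=1}^{K'}\delta(b_{k-1}).\label{cmp_leak}
\end{align}
\end{lemma}
\begin{proof}
The event $\{i\le N\}$ is determined before cycle $i$ starts, and both $\nu_k$ and the event $\{k\le K'\}$ are determined before slot $k$. Given the past, the outcomes of the subsequent transmissions are i.i.d. In particular, the number of transmissions that remain in the current cycle always has the conditional law of $G$. This proves (\ref{cmp_time}).

A cycle with $W$ idle slots and $T$ transmissions contributes
\begin{equation*}
\sum_{n=0}^{T-1}c(n)+\sum_{j=1}^Wc(j-1+T)
\end{equation*}
to the right side of (\ref{cmp_error}). The first sum has conditional mean $U(0)$. Given the past at the $j$th idle slot, $T$ is at least the number of remaining transmissions. So the $j$th term of the second sum has conditional mean at least $\E[c(j-1+G)]=U(j)-U(j-1)$. Summing over $j$ and over cycles proves (\ref{cmp_error}).

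For (\ref{cmp_leak}), fix $\tau$ and let $\xi_k\triangleq\int_{b_{k-1}/\tau}^{(b_{k-1}+1)/\tau}\chi$. We apply (\ref{potential}) to each interval that ends with an interception, and to the final incomplete interval, where we drop the term $V(b_{K'}/\tau)\ge0$. Each transmission is intercepted with conditional probability $p$, so
\begin{equation}
\label{step1}
\frac\kappa\tau\,\E\sum_{k=1}^{K'}\mathbf 1\{b_{k-1}<\tau\}\ \ge\ \E\sum_{k=1}^{K'}\Big[\xi_k+\nu_k\,pV\Big(\frac{b_{k-1}+1}{\tau}\Big)\Big].
\end{equation}

Divide each cycle into \emph{epochs}, where an epoch ends whenever a transmission is received or intercepted. Given the past at an idle slot $j$, the number of later transmissions in its epoch has mean $1/r$. The right side of (\ref{step1}) is therefore unchanged if we remove $\xi_j$ from each idle slot $j$, and add $r\xi_j$ to each later transmission in the same epoch.

Consider a transmission in slot $k$, and let $m_k$ be the number of earlier idle slots in its epoch. The ages $b_{j-1}$ at those slots are distinct nonnegative integers below $b_{k-1}$. Since $\chi$ is nonincreasing, their $\xi_j$ add up to at least $\int_{(b_{k-1}-m_k)/\tau}^{b_{k-1}/\tau}\chi$. The total amount now attached to slot $k$ is thus at least
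\begin{equation*}
\Theta\Big(\frac{b_{k-1}-m_k}{\tau},\frac{m_k}{\tau},\frac1\tau\Big)\ \ge\ \lambda L_\tau(0)+r\big[L_\tau(m_k)-L_\tau(0)\big],
\end{equation*}
by Lemma \ref{slot_lemma}. This transmission ends a cycle with conditional probability $\lambda$, and ends an epoch with conditional probability $r$. Writing $m(\mathcal E)$ for the number of idle slots in an epoch $\mathcal E$, we obtain
\begin{equation*}
\frac\kappa\tau\,\E\sum_{k=1}^{K'}\mathbf 1\{b_{k-1}<\tau\}
\ \ge\ \E\Big[NL_\tau(0)+\sum_{\mathcal E}\big[L_\tau(m(\mathcal E))-L_\tau(0)\big]\Big]
\ \ge\ \E\sum_{i=1}^NL_\tau(W_i).
\end{equation*}
The last step holds because the concave function $L_\tau(\cdot)-L_\tau(0)$ is subadditive, and $W_i$ is the sum of $m(\mathcal E)$ over the epochs of cycle $i$. Multiplying by $\tau\omega_\tau$ and summing over $\tau$ gives (\ref{cmp_leak}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_thm}]
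We first show that for every $\alpha\ge0$ and every informed policy with $D(\pi)<\infty$,
\begin{equation}
\label{lagrange}
J_\alpha\triangleq\inf_t\,(\alpha D_t+I_t-H)\ \le\ \alpha D(\pi)+\kappa\big(I(\pi)-H\big).
\end{equation}
We have $J_\alpha\ge0$, and $J_\alpha(t+1/\lambda)\le\alpha U(t)+L(t)$ for all $t$ by (\ref{threshold_perf}). Take $t=W_i$, sum over cycles, and apply Lemma \ref{compare_lemma}. The slots after $K$ are bounded using (\ref{c_tail}) and $\E[K'-K]\le1/\lambda$, which gives
\begin{equation*}
J_\alpha K\le\sum_{k=1}^K\E\big[\alpha c(a_{k-1})+\kappa\delta(b_{k-1})\big]+\alpha C_1\E[c(a_K)]+\frac{\kappa\delta(0)}{\lambda}.
\end{equation*}
All expectations here refer to the original policy. Since $D(\pi)<\infty$, for each large $K_0$ there is a $K\in(K_0-\sqrt{K_0},K_0]$ with $\E[c(a_K)]=O(\sqrt{K_0})$. The summands are nonnegative, so
\begin{equation*}
J_\alpha K_0\le\sum_{k=1}^{K_0}\E\big[\alpha c(a_{k-1})+\kappa\delta(b_{k-1})\big]+O(\sqrt{K_0}).
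\end{equation*}
Dividing by $K_0$ and using Lemma \ref{ell_lemma}(iii) gives (\ref{lagrange}).

The function $\Ith$ is finite, convex and nonincreasing on $[D_0,\infty)$. It therefore has a subgradient $-\alpha\le0$ at $B>D_0$. Then $I_t\ge\Ith(D_t)\ge\Ith(B)-\alpha(D_t-B)$ for all $t$, so that $J_\alpha\ge\alpha B+\Ith(B)-H$. If $D(\pi)\le B$, then (\ref{lagrange}) yields $\Ith(B)-H\le\kappa(I(\pi)-H)$. The last statement of the theorem follows since $H\ge0$.
\end{proof}

\begin{remark}
The infinite horizon problem in \cite[Section V]{LQDD} minimizes the $\limsup$ of the time average of $\E[\beta\tr P_{k|k}+(1-\beta)I_{e,k}]$, for some $\beta\in(0,1)$. Let $J^*$ be its optimal value over informed policies, and let $\underline J\triangleq\beta D_0+(1-\beta)H$. Taking $\alpha=\beta/(1-\beta)$ in (\ref{lagrange}) gives
\begin{equation*}
\inf_t\big[\beta D_t+(1-\beta)I_t\big]-\underline J\ \le\ \kappa\,(J^*-\underline J).
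\end{equation*}
For this problem the guarantee thus needs no mixing of thresholds.
\end{remark}

\section{Tightness with Eavesdropper Error Covariance Unknown}
\label{unknown_sec}
One might hope to improve on the factor $\kappa$ by using the belief based policies of \cite{LQDD} in place of thresholds. We now show that in the worst case this is not possible.

\begin{theorem}
\label{tight_thm}
Let $\lambda\in(0,1)$ and $1<\kappa'<\kappa$. There exist a system satisfying (\ref{stability}), a probability $\lambda_e\in(0,1)$ and a budget $B>D_0$ such that
\begin{equation*}
\Iun(B)>\kappa'\,\Iin(B),
\end{equation*}
and hence also $\Iun(B)-H>\kappa'(\Iin(B)-H)$. The system can be taken to be stable with a scalar measurement. Alternatively, it can be taken to be unstable.
\end{theorem}

Together with Theorem \ref{main_thm}, this shows that for each $\lambda$ the supremum of $\Iun(B)/\Iin(B)$ is exactly $\kappa$. In our examples the state dimension grows, and $\lambda_e$ tends to zero, as $\kappa'\to\kappa$.

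\subsection{Construction of the System}
Let $\tau\ge2$ be an integer and put $\theta\triangleq\tau^{-2/3}$. Choose $\lambda_e$ so that $1/q=1-\lambda+\lambda e^\theta$. By (\ref{geom}) and the convexity of the exponential,
\begin{equation}
\label{q_choice}
\E[q^G]=e^{-\theta},\qquad q\le e^{-\lambda\theta}.
\end{equation}
The function $x\mapsto x(1-e^{-\theta\tau/x})$ is strictly increasing and strictly concave. Define
\begin{equation*}
\Phi(0)\triangleq0,\qquad \Phi(n)\triangleq n\big(1-e^{-\theta\tau/n}\big)\ \ (1\le n\le\tau),\qquad \Phi(n)\triangleq\Phi(\tau)\ \ (n>\tau).
\end{equation*}
Let $\Delta(n)\triangleq\Phi(n+1)-\Phi(n)$. Then $d_n\triangleq\Delta(n)-\Delta(n+1)$ is positive for $0\le n<\tau$.

The system is a weighted shift register on $\mathbb R^\tau$. With standard basis $\mathbf e_0,\dots,\mathbf e_{\tau-1}$, let
\begin{gather*}
A\mathbf e_j=\sqrt{d_{j+1}/d_j}\;\mathbf e_{j+1}\ \ (j<\tau-1),\qquad A\mathbf e_{\tau-1}=0,\qquad C=\mathbf e_0^T,\\
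Q=\diag\big(2d_0,\ d_1/\tau^2,\ \dots,\ d_{\tau-1}/\tau^2\big),\qquad R=2d_0 .
\end{gather*}
Here $\rho=0$ and $H=0$. The matrix $\bar P$ is diagonal with entries $(1+j/\tau^2)d_j$. Indeed, applying $f$ to this matrix changes only its first entry, from $d_0$ to $2d_0$, and the measurement update restores it. It follows that $f^n(\bar P)=\bar P+\sum_{j<\min(n,\tau)}d_j\mathbf e_j\mathbf e_j^T$, and so
\begin{equation*}
c(n)=c(\tau)-\Delta(n),\qquad \delta(n)=\frac12\ln\Big(\frac{2+n/\tau^2}{1+n/\tau^2}\Big)\mathbf 1\{n<\tau\}.
\end{equation*}
Define
\begin{equation*}
\mathcal G(\pi)\triangleq\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[\Delta(a_{k-1})],\qquad
\mathcal Y(\pi)\triangleq\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Pb(b_{k-1}<\tau).
\end{equation*}
Then, as $\tau\to\infty$ and uniformly over policies,
\begin{equation}
\label{reduction}
D(\pi)=c(\tau)-\mathcal G(\pi),\qquad I(\pi)=\big(\tfrac12\ln2+o(1)\big)\,\mathcal Y(\pi).
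\end{equation}
Note that the sum of $\Delta(a_{k-1})$ over a cycle of length $n$ is $\Phi(n)$.

\subsection{Uninformed Policies}
\begin{lemma}
\label{uninformed_lemma}
For this system, every uninformed policy satisfies $\mathcal Y(\pi)\ge\mathcal G(\pi)-\theta(1+\sqrt\tau)$.
\end{lemma}
\begin{proof}
Let $X_j$ be the length, possibly infinite, of the cycle that contains slot $j$. Fix $k\ge\tau$. Let $T$ and $T'$ be the numbers of transmissions and receptions in the window $\mathcal W=\{k-\tau+1,\dots,k\}$. The window meets at most $T'+1$ cycles, so $\sum_{j\in\mathcal W}1/X_j\le T'+1$. Also, $T'-\lambda T$ is a sum of $\tau$ martingale differences bounded by one, so $\E|T'-\lambda T|\le\sqrt\tau$.

Since the policy is uninformed, its decisions are independent of $\{\gamma_{e,j}\}$. Hence
\begin{align*}
\Pb(b_k<\tau)=\E[1-q^T]&\ge\E\big[1-e^{-\theta\lambda T}\big]\\
&\ge\E\Big[1-\exp\Big(-\theta\sum_{j\in\mathcal W}\frac1{X_j}\Big)\Big]-\theta(1+\sqrt\tau)\\
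&\ge\frac1\tau\sum_{j\in\mathcal W}\E\big[1-e^{-\theta\tau/X_j}\big]-\theta(1+\sqrt\tau).
\end{align*}
The first inequality is (\ref{q_choice}). The second holds because $1-e^{-x}$ is increasing and $1$-Lipschitz on $[0,\infty)$, and the third because it is concave.

The sum of $1-e^{-\theta\tau/X_j}$ over a complete cycle of length $n$ is at least $\Phi(n)$, which is the sum of $\Delta(a_{j-1})$ over that cycle. An incomplete cycle contributes at most $\Phi(\tau)\le\tau$ to the latter sum. Summing the displayed bound over $\tau\le k\le K$, the boundary terms are $O(\tau)$. Dividing by $K$ and letting $K\to\infty$ proves the lemma.
\end{proof}

\subsection{An Informed Policy}
The informed policy will transmit often just after an interception, and less and less often while the eavesdropper keeps missing. Fix $\zeta>0$ and define
\begin{equation*}
h(s)\triangleq\begin{cases}u(s),&0<s<1\\ \zeta,&s\ge1,\end{cases}\qquad S(s)\triangleq\exp\Big(-\int_0^sh\Big).
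\end{equation*}
The function $u$ is integrable because $V(s)\ge(\kappa-1)s$ on $[0,1]$. Let
\begin{equation*}
\Sigma_1\triangleq\int_0^1S,\qquad \Sigma_2\triangleq\int_0^\infty S\,(1-e^{-h}),\qquad \Sigma_3\triangleq\int_0^\infty S .
\end{equation*}
These are finite, positive and independent of $\tau$, and $\Sigma_1$ is also independent of $\zeta$. On $(0,1)$, equation (\ref{ode}) gives $(SV)'=S(\kappa-1+V)$. Therefore $S(1)=\kappa\Sigma_1-\int_0^1S(1-V)$, and
\begin{equation}
\label{ratio}
\Sigma_2=\int_0^1S(1-V)+S(1)\frac{1-e^{-\zeta}}{\zeta}\ \longrightarrow\ \kappa\Sigma_1\quad\text{as }\zeta\to0 .
\end{equation}

\begin{lemma}
\label{informed_lemma}
Fix $\zeta>0$. For all large $\tau$ there is an informed policy $\pi_\tau$, with at most $\tau$ idle slots per cycle, such that as $\tau\to\infty$,
\begin{equation*}
\mathcal G(\pi_\tau)\ge\frac{\Sigma_2}{\Sigma_3}-o(1),\qquad \mathcal Y(\pi_\tau)\le\frac{\Sigma_1}{\Sigma_3}+o(1).
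\end{equation*}
\end{lemma}
\begin{proof}
Define $0=s_0<s_1<\cdots$ by $S(s_i)=e^{-i\theta}$, and let $z_i=s_i-s_{i-1}$ and $t_i=\lceil\tau z_i\rceil$. The integral of $h$ over intervals of unit length is bounded away from zero. Hence for large $\tau$ all $z_i\le1$, and all $t_i\le\tau$.

Group the cycles into \emph{rounds}, where a round ends with the first cycle that contains an interception. In the $i$th cycle of a round, the policy $\pi_\tau$ idles for $t_i$ slots and then transmits until a packet is received. The rounds are i.i.d. By (\ref{q_choice}), the number $N_0$ of cycles in a round satisfies
\begin{equation}
\label{survival}
S(s)\le\Pb(N_0\ge i)=e^{-(i-1)\theta}\le e^\theta S(s)\quad\text{for }s\in[s_{i-1},s_i].
\end{equation}
The expected numbers of cycles and of transmissions in a round are $O(1/\theta)=o(\tau)$. By (\ref{survival}), the expected length of a round is therefore $\tau(\Sigma_3+o(1))$.

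The $i$th cycle contributes at least $\Phi(t_i)\ge\tau z_i(1-e^{-\theta/z_i})$ to the sum of $\Delta(a_{k-1})$. Since $\theta/z_i$ is the average of $h$ over $[s_{i-1},s_i]$, Jensen's inequality shows that this is at least $\tau\int_{s_{i-1}}^{s_i}(1-e^{-h})$. By (\ref{survival}), a round contributes at least $\tau\Sigma_2$ in expectation.

All idle slots of a round come before its first interception, so only the first $\tau$ of them can have $b_{k-1}<\tau$. The number of such idle slots is at most
\begin{equation*}
\min(\tau,t_1+\dots+t_{N_0})\le\tau\min(1,s_{N_0})+N_0,
\end{equation*}
and $\E[\min(1,s_{N_0})]\le e^\theta\Sigma_1$ by (\ref{survival}). After adding all transmission slots of the round, we have an upper bound on the number of its slots with $b_{k-1}<\tau$, whose mean is at most $\tau(\Sigma_1+o(1))$. The renewal reward theorem gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tight_thm}]
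By (\ref{ratio}) we can fix $\zeta$ with $\Sigma_2>\kappa'\Sigma_1$. Let $B=D(\pi_\tau)+1/\tau>D_0$. By (\ref{reduction}) and Lemma \ref{informed_lemma}, any policy with $D(\pi)\le B$ has $\mathcal G(\pi)\ge\Sigma_2/\Sigma_3-o(1)$. Since $\theta(1+\sqrt\tau)\to0$, Lemmas \ref{uninformed_lemma} and \ref{informed_lemma} give
\begin{equation*}
\Iun(B)\ge\frac{\ln2}{2}\,\frac{\Sigma_2}{\Sigma_3}-o(1),\qquad \Iin(B)\le I(\pi_\tau)\le\frac{\ln2}{2}\,\frac{\Sigma_1}{\Sigma_3}+o(1).
\end{equation*}
Thus $\Iun(B)>\kappa'I(\pi_\tau)$ for large $\tau$, which proves the stable case.

For the unstable case, fix such a $\tau$ and append an independent scalar system with its own measurement, having parameters $(A',C',Q',R')=(1+\eta,1,\eta\epsilon,\epsilon)$ with $\eta,\epsilon>0$. The errors and the revealed information of the two parts add in every slot, so $\Iun(B)$ does not decrease.

The steady state prediction variance of the new part is $\epsilon x$, where $x>0$ solves $x=(1+\eta)^2x/(1+x)+\eta$. By the concavity in Lemma \ref{ell_lemma}(i), this part adds at most $\frac12\ln(1+x)$ to the leakage of any policy. That amount is independent of $\epsilon$ and tends to zero with $\eta$. Choose $\eta$ so small that (\ref{stability}) holds and the strict inequality $\Iun(B)>\kappa'I(\pi_\tau)$ is preserved. Since $\pi_\tau$ has at most $\tau$ idle slots per cycle, the added error under $\pi_\tau$ is finite, and it is proportional to $\epsilon$. For small $\epsilon$ it is less than $1/\tau$, so that $D_0\le D(\pi_\tau)<B$ for the enlarged system too.
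\end{proof}

\section{Unstable Systems with Large Error Budgets}
\label{large_sec}
We now fix an unstable system, and ask how fast the leakage can approach $H$ as the budget grows. By (\ref{geom}) and monotone convergence, $L(t)$ increases to $\Lambda_\infty$, where for $1\le n\le\infty$
\begin{equation*}
\Lambda_n\triangleq\frac pr\,\ell(n)+\frac{p^2}{\lambda}\sum_{m\ge1}(1-\lambda)^mq^{m-1}\ell(m).
\end{equation*}

\begin{theorem}
\label{large_thm}
Suppose that $\rho>1$ and that (\ref{stability}) holds. Then
\begin{equation*}
\lim_{B\to\infty}\big(\Iin(B)-H\big)\ln B=2\Lambda_\infty\ln\rho,
\end{equation*}
and the same holds for $\Iun$ and $\Ith$. The limit is positive. It is finite if and only if $A$ has no eigenvalue on the unit circle.
\end{theorem}
\begin{proof}
The last two statements follow from Lemma \ref{ell_lemma}(ii). Fix $\eta\in(0,1)$. For the upper bound, take $t=\lfloor(1-\eta)\ln B/(2\ln\rho)\rfloor$. By (\ref{c_tail}), $D_t\le(1+C_1)c(t)\le B$ for large $B$, while $I_t-H\le\Lambda_\infty/t$ by (\ref{threshold_perf}). Letting $B\to\infty$ and then $\eta\to0$ gives $\limsup_B(\Ith(B)-H)\ln B\le2\Lambda_\infty\ln\rho$.

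For the lower bound, let $\pi$ be informed with $D(\pi)\le B$, and consider its completion at $K$. Fix an integer $n\ge1$, and call a cycle \emph{long} if it has at least $n$ idle slots. Let $N_{\rm l}$ and $N_{\rm t}$ be the numbers of long cycles and of transmissions up to $K'$. Give an interception in slot $k$ the weight $\ell(b_{k-1}+1)$. The expected total weight up to $K'$ is at most
\begin{equation*}
\Omega_K\triangleq\E\sum_{k=1}^{K'}\delta(b_{k-1})\le\sum_{k=1}^K\E[\delta(b_{k-1})]+\frac{\delta(0)}{\lambda}.
\end{equation*}
We claim that
\begin{equation}
\label{counts}
\Omega_K\ge p\,\ell(1)\,\E[N_{\rm t}],\qquad \Omega_K\ge\Lambda_n\E[N_{\rm l}].
\end{equation}
The first inequality holds because every weight is at least $\ell(1)$.

For the second, condition on the past at the $n$th idle slot of a cycle. By (\ref{geom}), the rest of the cycle contains an interception with probability $p/r$. In that event, consider the first such interception together with all earlier interceptions in the cycle. The intervals that they end have total length at least $n$, so by subadditivity of $\ell$ their total weight is at least $\ell(n)$. Moreover, the rest of the cycle contains $p/\lambda$ interceptions on average. For each of them, the next interception comes exactly $m$ transmissions later and in the same cycle with probability $(1-\lambda)^mq^{m-1}p$, and it then has weight at least $\ell(m)$. Adding the two contributions gives $\Lambda_n$, and proves (\ref{counts}).

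Cycles that are not long occupy at most $nN_{\rm t}$ slots. For any $t\ge1$, a long cycle has at most $t$ slots with $a_{k-1}<t$. Therefore
\begin{equation*}
K\le nN_{\rm t}+tN_{\rm l}+\frac1{c(t)}\sum_{k=1}^Kc(a_{k-1}).
\end{equation*}
Take expectations, use (\ref{counts}) and Lemma \ref{ell_lemma}(iii), and let $K\to\infty$. Minimizing over $\pi$ then gives
\begin{equation*}
\Iin(B)-H\ \ge\ \Big(1-\frac B{c(t)}\Big)\Big(\frac n{p\,\ell(1)}+\frac t{\Lambda_n}\Big)^{-1}.
\end{equation*}
With $t=\lceil(1+\eta)\ln B/(2\ln\rho)\rceil$ we have $B/c(t)\to0$, so $\liminf_B(\Iin(B)-H)\ln B\ge2\Lambda_n\ln\rho/(1+\eta)$. Let $\eta\to0$ and $n\to\infty$. In view of (\ref{ordering}), this completes the proof.
\end{proof}

\begin{example}
Take the scalar system $A=\sqrt2$, $C=Q=R=1$, with $\lambda=\lambda_e=0.6$. Then $\bar P=1/\sqrt2$ and $\ell(n)=\frac12\ln\big(1+\sqrt2\,(1-2^{-n})\big)$, which gives $\Lambda_\infty\approx0.396$. The least leakage is $\frac12\ln2+(\Lambda_\infty\ln2+o(1))/\ln B$, with $\Lambda_\infty\ln2\approx0.274$. To come within $\varepsilon$ nats of $H$, any policy therefore needs an error budget that is exponential in $1/\varepsilon$.
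\end{example}

\section{Conclusion}
\label{conclusion_sec}
We have determined how much can be gained over threshold policies when local estimates are scheduled so as to limit the long run leakage to an eavesdropper. Full knowledge of the eavesdropper's error covariance never saves more than a fraction $1-1/\kappa\approx25.5\%$ of the leakage, and for every reception probability there are examples in which it saves nearly that much. For a fixed unstable system with no eigenvalue on the unit circle, the relative saving vanishes as the error budget grows, and the excess over $H$ decays only logarithmically. Our extremal examples have large dimension. The best constant for scalar systems, and the corresponding questions for Markovian packet drops and for transmitted measurements, are not settled here.

\appendices
\section{Proof of Lemma \ref{ell_lemma}}
\label{ell_proof}
(i) For $P>0$, Sylvester's determinant identity gives
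\begin{equation*}
\frac{\det f(P)}{\det P}=\det Q\,\det\big(P^{-1}+A^TQ^{-1}A\big),
\end{equation*}
which is nonincreasing in $P$. Since $f^n(\bar P)$ is nondecreasing in $n$, the sequence $\delta$ is nonincreasing, so $\ell$ is concave.

The function $\ell$ is unchanged by a change of state coordinates. We may thus take $A=\diag(A_u,A_s)$, where $A_u$ has the eigenvalues of modulus greater than one and $A_s$ has the others. The matrices $\bar P$ and $Q$ lie between positive multiples of the identity. So $f^n(\bar P)$ lies between fixed positive multiples of the block diagonal matrix $\sum_{m=0}^nA^m(A^m)^T$. Since $H=\ln|\det A_u|$,
\begin{equation}
\label{ell_split}
\ell(n)=\frac12\ln\det\sum_{m=0}^nA_u^{-m}(A_u^{-m})^T+\frac12\ln\det\sum_{m=0}^nA_s^m(A_s^m)^T+O(1).
\end{equation}
Both sums are at least the identity. The first converges and the second grows at most polynomially. Hence $\ell(n)/n\to0$. By concavity $\delta(n)$ decreases to zero, so $\ell$ is nondecreasing, and (\ref{layers}) follows by telescoping.

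(ii) The second sum in (\ref{ell_split}) is bounded if and only if $A_s$ has no eigenvalue on the unit circle. As this sum is at least the identity, the same is true of its determinant. This proves the first claim.

Now let $\rho>1$, and choose coordinates in which $\bar P$ is the identity. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $A$, so that $\varsigma_1\ge\rho>1$. We have $f(\bar P)\ge\bar P$ and $f(\bar P)>AA^T$. So the $i$th largest eigenvalue of $f(\bar P)$ is at least $\max(1,\varsigma_i^2)$, with strict inequality for $i=1$. By Weyl's inequality, the product of the $j$ largest singular values is at least the product of the $j$ largest eigenvalue moduli. Hence $\prod_i\max(1,\varsigma_i)\ge e^H$, and $\ell(1)>0$.

(iii) Summing over the intervals between interceptions gives
\begin{equation*}
\sum_{k=1}^KI_{e,k}=H(K-b_K)+\sum_{k=1}^K\delta(b_{k-1})-\ell(b_K).
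\end{equation*}
Since $0\le\ell(b_K)\le\ell(K)=o(K)$, it remains to show that $\E[b_K]=o(K)$ when $H>0$. In that case $c$ grows exponentially. Let $m=\lceil K^{1/4}\rceil$. As $D(\pi)<\infty$, Markov's inequality gives $\Pb(\max_{k\le K}a_k\ge m)=O(K/c(m))$. Outside this event, any $m$ consecutive slots up to $K$ contain a transmission. Then $b_K\ge m^2$ requires the eavesdropper to miss $m$ consecutive transmissions by time $K$, which has probability at most $Kq^m$. Thus
\begin{equation*}
\E[b_K]\le m^2+O\big(K^2/c(m)\big)+K^2q^m=o(K).
\end{equation*}

\end{document}
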